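# Rank Two Repairs Every Frozen Softmax Head: Near-Zero Loss at All Local Minima for Free Features and Hard Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

When block coordinate descent trains one block of a language model, the frozen output head can keep the loss far from zero. Landscape expansion adds a trainable low-rank matrix to the head. Its existing justification is that, for one sample, some rank-one matrix restores the optimal value. We analyze the whole expanded landscape, for any number of samples and any vocabulary size. Our setting is cross-entropy with one label per context, freely movable features, an expansion $UV^\top$ with $V$ fixed, and a quadratic penalty of weight $\lambda$ on the features and on $U$.

If the rows of the head remain distinct after projecting out $V$, rank one suffices. Every second-order stationary point then has objective value at most $\lambda$ times a polynomial in the problem parameters and $\log(1/\lambda)$. Rank two suffices for every head, with value $O(\lambda\log^5(1/\lambda))$ once $\lambda$ is below an instance-dependent threshold. Neither rank can be lowered in general. The zero head gives a landscape theorem for the unconstrained features model in every dimension $d\ge2$, however many classes there are. For a linear active block with independent inputs, followed by invertible analytic frozen layers, small-step gradient descent attains these bounds from almost every initialization in a bounded set.

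## 1 Introduction

Block coordinate descent (BCD) saves memory in language model finetuning by training one block at a time [2]. Luo et al. [1] observed that the frozen blocks can exclude every good solution from the active block's sub-problem. Their method, BREAD, attaches trainable low-rank matrices [3] to the frozen blocks. They proved that a rank-one correction to the output head restores the optimal value for a single input–label pair. In their experiments, rank one already speeds up training considerably.

This leaves two questions open:

- One expansion must serve all samples and all tokens at once. Must its rank grow with the dataset or the vocabulary?
- The expanded problem is nonconvex. If it contains a good solution, will local search find one?

Existing landscape theory does not answer the second question. The usual argument finds a descent direction in an unused dimension of a factorization. It therefore needs a feature dimension at least the number of classes [5, 6], or an adapter rank that grows with the sample size [9]. A language model has more tokens than dimensions, and a rank-one adapter has no dimension to spare.

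We answer both questions for free features and hard labels. Our contributions are as follows:

- **Rank one for separated heads.** Suppose the frozen parts of the head's rows are distinct. With a penalty of weight $\lambda$, every second-order stationary point has value $\widetilde O(\lambda)$, with explicit polynomial constants (Theorem 4.1).

- **Rank two for all heads.** For all sufficiently small $\lambda$, an $\widetilde O(\lambda)$ bound holds at rank two with no assumption on the head (Theorem 4.2). To our knowledge, this is the first bound of this kind for the unconstrained features model in a fixed dimension with arbitrarily many classes. Both ranks are necessary in general (Proposition 3.1).

- **Consequences for training.** For the networks described in Section 2, gradient descent on the expanded sub-problem reaches these bounds from almost every initialization. The unpenalized loss has no bad valleys, even when both factors of the expansion are trained (Section 4.3).

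## 2 Preliminaries on the Expanded Sub-problem

**Objective.** There are $n\ge1$ contexts with labels $y_1,\dots,y_n$ from a vocabulary of $m\ge2$ tokens. Label frequencies are arbitrary, and some tokens may never occur. The frozen head is $W\in\mathbb R^{m\times d}$, and its rank-$r$ expansion is

$$E=W+UV^\top,\qquad U\in\mathbb R^{m\times r},\quad V\in\mathbb R^{d\times r}.$$

Unless stated otherwise, $V$ is fixed with orthonormal columns and only $U$ is trained, in the manner of [4]. Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ hold the features entering the head. With $\ell(z,y)=\log\sum_je^{z_j}-z_y$, define

$$H(X,U)=\sum_{i=1}^n\ell(Ex_i,y_i),\qquad H_\lambda(X,U)=H(X,U)+\frac\lambda2\big(\|X\|_F^2+\|U\|_F^2\big).\tag{1}$$

The penalty makes $H_\lambda$ coercive, so bad minima cannot be hidden at infinity.

**Free features.** We first treat $X$ as a free variable, as in the unconstrained features model [5, 8]. This isolates the obstruction caused by the head. A concrete network with free features is

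$$X=T(\Theta Z).\tag{2}$$

Here $\Theta$ is the active block and $Z$ holds its $n$ inputs, which are linearly independent. The map $T$ is a real-analytic diffeomorphism of $\mathbb R^{d\times n}$ that represents the frozen layers. For example, $T$ may be a stack of any number of residual layers whose branches are analytic contractions [18].

**Notation.** We write $W_j$, $E_j$, $u_j$ for rows, viewed as column vectors, and $|\cdot|$ for the Euclidean norm. The *frozen part* of row $j$ is

$$a_j=(I-VV^\top)W_j.$$

No choice of $U$ changes it. Throughout, $0<\lambda\le1$ and

$$N=\max\{m,n\},\qquad \omega=\max\{1,\max_j|W_j|\},\qquad \Lambda=\log(em/\lambda).$$

A point is **$\lambda$-critical** if

$$\nabla_XH_\lambda=0,\qquad\|\nabla_UH_\lambda\|_F\le\lambda,\qquad\nabla^2H_\lambda\succeq-\lambda I.$$

Every second-order stationary point of $H_\lambda$ is $\lambda$-critical. In particular, every local minimum is.

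## 3 Limitations of Frozen Heads

A token whose row lies in the convex hull of the other rows never receives probability above $1/2$ [13, 14]. This puts a floor under the loss, whatever the active block does.

**Proposition 3.1.** *(Smaller ranks fail)*

1. *Let $d=2$ and $W_j=(j/m,0)$, and let each token occur once. Without expansion, $H\ge m(\log m-2)$ for every $X$.*
2. *Suppose three tokens that occur as labels have identical rows in $W$. Then $H\ge\log2$ for every $X$ and every expansion of rank at most one.*

In the first example the rows are distinct, yet the best features beat uniform guessing by at most two nats per sample. The next section shows that rank one repairs this example and that rank two repairs the second.

## 4 The Expanded Landscape and Its Analysis

### 4.1 Main Results

**Theorem 4.1.** *(Rank one suffices for separated heads) Let $r\ge1$. Suppose $|a_j-a_k|\ge\gamma$ for all $j\ne k$, where $0<\gamma\le1$, and put $K=\omega^2/\gamma^4$. For every $\lambda\in(0,1]$, every $\lambda$-critical point satisfies*

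$$H_\lambda(X,U)\le C\,K^3N^5\Lambda^6\,\lambda,$$

*where $C$ is an absolute constant.*

If $W$ has distinct rows and $r<d$, the hypothesis holds with some $\gamma>0$ for almost every $V$. For the first example of Proposition 3.1, it holds with $V=(0,1)^\top$ and $\gamma=1/m$.

**Theorem 4.2.** *(Rank two suffices for every head) Let $2\le r\le d$, and let $W$ be arbitrary. There are $C,\lambda_0>0$, depending on $W$, $V$ and the labels, such that for $0<\lambda\le\lambda_0$ every $\lambda$-critical point satisfies*

$$H_\lambda(X,U)\le C\,\lambda\Lambda^5.$$

For a fixed instance, $\min H_\lambda=\Omega(\lambda)$. Indeed, the loss is bounded below by a positive constant on the unit ball, and the penalty is at least $\lambda/2$ outside it. Both theorems are therefore optimal in $\lambda$ up to logarithms. For small $\lambda$ they give $H<\log2$, so every sample is classified correctly.

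Taking $W=0$ and $V=I$ in Theorem 4.2 gives the bias-free unconstrained features model with a fully trained classifier. Thus two feature dimensions already force near-zero loss at all its local minima as $\lambda\to0$, for any number of classes and any class imbalance.

### 4.2 Why a Constant Rank Suffices

The proofs view prediction errors as a flow between tokens. The flow from $y$ to $j$ is the probability that contexts labeled $y$ assign to $j$, weighted by the size of their features along $V$. Stationarity in $U$ says that this flow is almost conserved.

For separated heads, consider lifting the frozen rows onto a paraboloid along $V$, with a matching change of features. To first order, this increases every margin that carries flow. At a critical point the total flow is therefore small. An entropy inequality then bounds $U$ and $V^\top X$ by a multiple of $\Lambda$. With these bounds, any token with a large error yields negative curvature.

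For arbitrary heads, rows can collide and the flow need not be small. We show that a large flow contains a cycle of almost identical rows with almost parallel features. Some token on the cycle must be predicted badly, and the second expansion direction can split it off. This argument controls all but the largest scale of the parameters, which a conservation identity excludes.

### 4.3 Consequences for Training

**Convergence of the expanded sub-problem.** Consider simultaneous gradient steps on the active block and the expansion:

$$\Theta^{t+1}=\Theta^t-\alpha_1\nabla_\Theta H_\lambda,\qquad U^{t+1}=U^t-\alpha_2\nabla_UH_\lambda.\tag{3}$$

**Corollary 4.3.** *Assume the hypotheses of Theorem 4.1 or of Theorem 4.2, including its range of $\lambda$.*

1. *Let $X=X(\theta)$ be any $C^2$ feature map. The theorem's bound holds at every second-order stationary point of $H_\lambda(X(\theta),U)$ at which the Jacobian of $X(\theta)$ is surjective.*
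2. *Consider the network (2). Fix a bounded set of initializations and the ratio $\alpha_2/\alpha_1$. For every sufficiently small $\alpha_1$, iteration (3) converges, from almost every initialization in that set, to a point satisfying the theorem's bound.*

**No bad valleys.** The next result needs no penalty and allows both factors of the expansion to move.

**Corollary 4.4.** *Suppose $2\le r\le d$, or suppose $r=1$, $d\ge2$ and $W$ has distinct rows. View $H$ as a function of unconstrained $(X,U,V)$, or of $(\Theta,U,V)$ in the network (2). For every $c>0$, the infimum of $H$ on each connected component of $\{H<c\}$ is zero.*

**Iteration complexity.** For separated heads the guarantee is effective.

**Corollary 4.5.** *Assume the hypotheses of Theorem 4.1, and start from any $(X,U)$ with $H_\lambda\le H_0$. A descent method using gradient steps and negative-curvature steps reaches $H_\lambda\le(C+1)K^3N^5\Lambda^6\lambda$. The number of steps is polynomial in $N$, $\omega$, $H_0$ and $1/\lambda$.*

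## 5 Conclusion and Discussions on Limitations

For free features and hard labels, the rank needed to repair a frozen head does not depend on the sample size or the vocabulary. It is one for separated heads and two in general. At these ranks and for small penalties, all local minima have near-zero training loss.

**Limitations.** We bound the value at local minima and do not claim that they are exact global minimizers. The exponents in Theorem 4.1 are not optimized, and the threshold in Theorem 4.2 is not explicit. The penalty acts on the features rather than on the active block's weights. The convergence guarantee concerns deterministic gradients with $V$ fixed. It does not cover Adam or a final normalization layer, and we make no claim about generalization.

The restriction to one label per context cannot simply be dropped.

**Proposition 5.1.** *Let $m=4$, $d=r=2$ and $W=0$. Give each token five contexts of its own. Add one context that occurs twice, with labels $1$ and $3$ and a shared feature. Then $\inf H=2\log2$, but some connected component of $\{H<5\log2\}$ has $H\ge3\log2$ throughout.*

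Whether a larger constant rank removes such valleys remains open.

## A More Related Works

**Unconstrained features.** The closest landscape results are [5, 6]. They prove exact global optimality of second-order stationary points for balanced data when the dimension exceeds the number of classes. Theorem 4.2 has a weaker conclusion but applies in every dimension $d\ge2$. Jiang et al. [7] describe global optima when there are many classes.

**Low-rank adaptation.** Jang et al. [9] exclude spurious minima in linearized networks at rank of order $\sqrt{nm}$. Kim et al. [10] study the nonlinear problem under restricted strong convexity and smoothness. Our ranks are constant because the expansion is trained jointly with an active block, which is the setting of [1].

**The softmax bottleneck.** The convex-hull obstruction is due to Demeter et al. [13]. Grivas et al. [14] find that it is rare in pretrained models. Godey and Artzi [15] show that a low-rank head does not restrict top-one probabilities, and they study how it compresses gradients. The existence of low-dimensional zero-loss solutions is thus known. Our results concern all critical points.

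**Other landscape results and borrowed ideas.** The absence of bad valleys is known for networks with enough skip connections to the output [11], and for pyramidal networks with a wide layer [12]. Liang et al. [17] remove bad minima by adding a special neuron. Our paraboloid test comes from the classical lifting of Voronoi diagrams [16]. Extracting negative curvature from a bilinear term is standard in factorized problems; see [5].

## B Proofs

### B.1 Balance Equations

Fix a $\lambda$-critical point. For fixed $U$, the objective is a sum of strongly convex functions of the individual $x_i$. Since $\nabla_XH_\lambda=0$, each $x_i$ is the unique minimizer of its term and depends only on $y_i$.

Let $x_y$ denote the common feature of the $n_y$ contexts labeled $y$. If $n_y=0$, put $x_y=0$. Define

$$w_j=V^\top E_j,\qquad g_y=V^\top x_y,\qquad b_y=(I-VV^\top)x_y.$$

Let $\hat g_y=g_y/|g_y|$, or any unit vector if $g_y=0$. Let $(p_{yj})_j$ be the softmax of $Ex_y$, and put $\varepsilon_y=1-p_{yy}$.

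An *edge* is an ordered pair $(y,j)$ with $y\ne j$. All sums involving $q$ or $f$ run over edges. Set

$$q_{yj}=n_yp_{yj},\qquad f_{yj}=q_{yj}|g_y|,\qquad \Delta_{yj}=\langle x_y,E_y-E_j\rangle=\log\frac{p_{yy}}{p_{yj}}.$$

We call $f_{yj}$ the *flow* on the edge. Finally, let

$$\rho_j=-\nabla_{u_j}H,\qquad F=\sum_j|\rho_j|,\qquad G=\max_y|g_y|,\qquad R=G+\omega,\qquad B=8\sqrt NR.$$

The equation $\nabla_XH_\lambda=0$ reads

$$\lambda n_yx_y=\sum_jq_{yj}(E_y-E_j),\tag{4}$$

and its inner product with $x_y$ gives

$$\lambda n_y|x_y|^2=\sum_jq_{yj}\Delta_{yj}.\tag{5}$$

Differentiating $H$ in $U$ gives, for all $\delta_1,\dots,\delta_m\in\mathbb R^r$,

$$\sum_{y,j}q_{yj}\langle g_y,\delta_y-\delta_j\rangle=\sum_j\langle\rho_j,\delta_j\rangle\le F\max_j|\delta_j|.\tag{6}$$

We also use the elementary inequality

$$p\log(1/p)\le p\log(1/t)+t\qquad(p,t>0).\tag{7}$$

Take $t=\lambda/m$ and note that $\Delta_{yj}\le\log(1/p_{yj})$. For every set $J$ of tokens other than $y$, we obtain

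$$\sum_{j\in J}q_{yj}\Delta_{yj}\le\Lambda\sum_{j\in J}q_{yj}+\lambda n_y.\tag{8}$$

In particular, for every $y$,

$$\lambda|x_y|^2\le\Lambda\varepsilon_y+\lambda.\tag{9}$$

**Lemma B.1.** *We have $F\le4N\lambda R$ and $|w_j-w_k|\le B$ for all $j,k$. Moreover,*

$$H_\lambda\le3\Lambda\sum_yn_y\varepsilon_y+5N\lambda R^2.$$

*Proof.* Project (4) by $V^\top$, pair it with $g_y$, and sum over $y$. By the equality in (6),

$$\lambda\sum_yn_y|g_y|^2=\sum_j\langle\rho_j,w_j\rangle.$$

The matrix with rows $\rho_j$ is $\lambda U-\nabla_UH_\lambda$, and the matrix with rows $w_j$ is $U+WV$. Put $s=\omega\sqrt m\ge1$, so that $\|WV\|_F\le s$. Then

$$nG^2\ge\|U\|_F^2-2s\|U\|_F-s.$$

It follows that $\|U\|_F\le\sqrt nG+3s\le3\sqrt NR$. Hence $F\le\sqrt m\,\lambda(\|U\|_F+1)\le4N\lambda R$ and $|w_j|\le4\sqrt NR$.

Comparing the minimizer $x_y$ with $0$ shows that $-\log p_{yy}\le\log m$. By convexity of $-\log(1-\varepsilon)$ on $[0,1-1/m]$, we get $-\log p_{yy}\le2\varepsilon_y\log m$. Adding the penalty, and using (9) and the bound on $\|U\|_F$, proves the last claim. $\square$

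### B.2 Three Tests at a Critical Point

**Lemma B.2.** *(Lifting) Let $(\xi_j,\zeta_j)$ denote either $(a_j,b_j)$ for all $j$, or $(w_j,g_j)$ for all $j$. Let $\varphi$ be convex with $0\le\varphi(\xi_j)\le M$, and let $v_j\in\partial\varphi(\xi_j)$. Then*

$$\sum_{y,j}f_{yj}\big[\varphi(\xi_j)-\varphi(\xi_y)-\langle v_y,\xi_j-\xi_y\rangle\big]\le MF+\lambda\sum_yn_y|g_y|\langle v_y,\zeta_y\rangle.$$

*Every bracket on the left is nonnegative.*

*Proof.* Use (6) with $\delta_j=(M-\varphi(\xi_j))\hat g_j$. Since $M-\varphi(\xi_j)\ge0$,

$$\langle g_y,\delta_y-\delta_j\rangle\ge|g_y|\big(\varphi(\xi_j)-\varphi(\xi_y)\big).$$

Projecting (4) gives $\lambda n_y\zeta_y=\sum_jq_{yj}(\xi_y-\xi_j)$. Pair this identity with $|g_y|v_y$, sum over $y$, and add the result to the inequality from (6). The brackets are nonnegative by convexity. $\square$

Taking $\varphi(a)=|a|^2/2$ and $M=\omega^2/2$ gives

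$$\frac12\sum_{y,j}f_{yj}|a_y-a_j|^2\le\frac{\omega^2}2F+\omega\lambda\sum_yn_y|g_y||x_y|.\tag{10}$$

Next fix $k$ and take $\varphi(w)=|w-w_k|$, with $M=B$ and $v_k=0$. Keeping only the edges out of $k$ gives

$$\sum_jf_{kj}|w_j-w_k|\le BF+\lambda nG^2.\tag{11}$$

**Lemma B.3.** *(Directions and cuts)*

1. *If $\tau$ is a unit vector orthogonal to $g_j$, then $\sum_yq_{yj}|\langle g_y,\tau\rangle|\le F$.*
2. *Every edge satisfies $f_{yj}|\hat g_y-\hat g_j|\le2F$.*
3. *The total flow out of any set of tokens exceeds the total flow into it by at most $F$.*

*Proof.* For a unit vector $\tau$, use (6) with $\delta_k=s_k\tau$. Here $s_k=\operatorname{sign}\langle g_k,\tau\rangle$, with $\operatorname{sign}0=0$. The edge $(y,k)$ contributes

$$q_{yk}\big(|\langle g_y,\tau\rangle|-s_k\langle g_y,\tau\rangle\big)\ge0.$$

For part 1, we have $s_j=0$. Keep only the edges into $j$.

For part 2, we may assume $\hat g_y\ne\hat g_j$. Take $\tau=(\hat g_y-\hat g_j)/|\hat g_y-\hat g_j|$. Then $s_j\le0$ and $\langle\hat g_y,\tau\rangle=|\hat g_y-\hat g_j|/2$. Keep only the edge $(y,j)$.

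For part 3, take $\delta_k=\hat g_k$ inside the set and $\delta_k=0$ outside it. Internal edges contribute nonnegative amounts. An outgoing edge contributes its flow, and an incoming edge contributes at least the negative of its flow. $\square$

**Lemma B.4.** *(Curvature) For a token $j$ and a unit vector $\tau\in\mathbb R^r$, define*

$$A_j(\tau)=\sum_yq_{yj}\langle g_y,\tau\rangle^2+2n_j\varepsilon_j\langle g_j,\tau\rangle^2+2\lambda,\qquad D_j=2\sum_kq_{jk}|w_k-w_j|^2+2\lambda n_j.$$

*Then*

$$(n_j\varepsilon_j)^2\le A_j(\tau)D_j\qquad\text{and}\qquad n_j\varepsilon_j\le4B^2A_j(\tau)+\lambda n_j.$$

*Proof.* Assume $n_j\ge1$, since otherwise there is nothing to prove. Move $u_j$ by $t\tau$, and move every feature labeled $j$ by $t\beta V\tau$. This direction has squared norm $1+n_j\beta^2$. The Hessian of $\ell$ in the logits is the covariance form of the softmax distribution.

For a context labeled $y\ne j$, only logit $j$ changes, by $t\langle g_y,\tau\rangle$. The second derivative of its loss at $t=0$ is at most $p_{yj}\langle g_y,\tau\rangle^2$.

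For a context labeled $j$, logit $k$ changes by

$$t\psi_k+t^2\beta\,\mathbf 1_{k=j},\qquad\text{where }\psi_k=\beta\langle w_k,\tau\rangle+\langle g_j,\tau\rangle\mathbf 1_{k=j}.$$

The second derivative of its loss is $\operatorname{Var}_{p_j}(\psi)-2\beta\varepsilon_j$. Also,

$$\operatorname{Var}_{p_j}(\psi)\le\sum_{k\ne j}p_{jk}(\psi_k-\psi_j)^2\le2\varepsilon_j\langle g_j,\tau\rangle^2+2\beta^2\sum_{k\ne j}p_{jk}|w_k-w_j|^2.$$

Add the penalty and use $\nabla^2H_\lambda\succeq-\lambda I$. We obtain $2\beta n_j\varepsilon_j\le A_j(\tau)+\beta^2D_j$ for every $\beta$, which gives the first claim.

If $\varepsilon_j\le\lambda$, the second claim is immediate. Otherwise $D_j\le4B^2n_j\varepsilon_j$, and it follows from the first. $\square$

### B.3 Proof of Theorem 4.1

Let $S=\sum_{y,j}f_{yj}=\sum_yn_y\varepsilon_y|g_y|$ be the total flow.

**Step 1: the flow is small.** By (9) and the arithmetic–geometric mean inequality,

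$$\lambda|x_y|\le\sqrt{\lambda\Lambda\varepsilon_y}+\lambda\le\frac{\gamma^2}{4\omega}\varepsilon_y+\frac{\omega\lambda\Lambda}{\gamma^2}+\lambda.$$

The left side of (10) is at least $\gamma^2S/2$. Substituting the last display and using Lemma B.1 gives

$$\frac{\gamma^2}4S\le2\omega^2N\lambda R+\Big(\frac{\omega^2\Lambda}{\gamma^2}+\omega\Big)N\lambda R.$$

Since $\gamma\le1$ and $\omega,\Lambda\ge1$, we conclude that

$$S\le16KN\Lambda\lambda R.\tag{12}$$

**Step 2: the trainable coordinates are bounded.** Suppose $G\ge\omega$, and choose $y$ with $|g_y|=G$. Then $n_y\ge1$, so $\varepsilon_yG\le S$. Multiply (9) by $G$ and use (12):

$$\lambda G^3\le\Lambda S+\lambda G\le17KN\Lambda^2\lambda R.$$

As $R\le2G$, this gives $G^2\le34KN\Lambda^2$. If instead $G<\omega$, then $R\le2\sqrt K$. In both cases,

$$R\le12\sqrt{KN}\,\Lambda.\tag{13}$$

**Step 3: the errors are small.** For every unit vector $\tau$,

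$$A_j(\tau)\le2GS+2\lambda\le34KN\Lambda\lambda R^2.$$

Lemma B.4 and (13) now give

$$n_j\varepsilon_j=O(KN^2\Lambda R^4\lambda)=O(K^3N^4\Lambda^5\lambda).$$

Sum over $j$ and apply Lemma B.1. $\square$

### B.4 Proof of Theorem 4.2

In this proof, $\lesssim$ hides constants that depend on $W$, $V$ and the labels. They do not depend on $\lambda$ or on the critical point. In particular, $F\lesssim\lambda R$ and $B\lesssim R$.

**Step 1: reduction to a norm bound.** Since $r\ge2$, each token $j$ has a unit vector $\tau_j\perp g_j$. Lemma B.3(1) gives

$$A_j(\tau_j)\le GF+2\lambda\lesssim\lambda R^2.\tag{14}$$

Lemmas B.4 and B.1 then give $n_j\varepsilon_j\lesssim\lambda R^4$ and $H_\lambda\lesssim\lambda\Lambda R^4$. It therefore suffices to find a constant $C_1$ such that $G\le C_1\Lambda$ for all small $\lambda$.

**Step 2: little flow passes between different frozen parts.** Call an edge *far* if $a_y\ne a_j$, and *near* otherwise. On near edges, $\Delta_{yj}=\langle g_y,w_y-w_j\rangle$. Put

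$$Q_y=\sum_{j:\,(y,j)\text{ far}}q_{yj},\qquad S_{\rm far}=\sum_y|g_y|Q_y.$$

We claim that

$$S_{\rm far}\lesssim\lambda R(R+\Lambda).\tag{15}$$

Assume that some edge is far, and let $\gamma$ be the least nonzero distance between frozen parts. In (5), bound the far edges by (8) and the near edges by (11). This gives

$$\lambda n_y|x_y|^2\lesssim\Lambda Q_y+\lambda R^2.$$

Hence $\lambda n_y|x_y|\lesssim\sqrt{\lambda\Lambda Q_y}+\lambda R$, and so

$$\omega\lambda n_y|x_y|\le\frac{\gamma^2}4Q_y+O(\lambda\Lambda+\lambda R).$$

The left side of (10) is at least $\gamma^2S_{\rm far}/2$. Substituting the last display proves (15).

From now on suppose $G\ge C_1\Lambda$, where $C_1\ge\omega$ is a sufficiently large constant. The implicit constants below do not depend on $C_1$. Define

$$\eta=\lambda G^2,\qquad\mu=\log(e+1/\eta).$$

Then $\eta\ge\lambda$, so $\mu\lesssim\Lambda$. By (5), $\lambda|x_y|^2$ is at most the entropy of $(p_{yj})_j$, so $\eta\le\log m$. Since $R\le2G$ and $\Lambda\le G$, Lemma B.1, (15), (11) and Lemma B.3(2) give

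$$F\lesssim\frac\eta G,\qquad S_{\rm far}\lesssim\eta,\qquad\sum_jf_{yj}|w_y-w_j|\lesssim\eta,\qquad f_{yj}|\hat g_y-\hat g_j|\lesssim\frac\eta G.\tag{16}$$

**Step 3: there is a cycle with large flow.** Choose $y_0$ with $|g_{y_0}|=G$. The left side of (5) for $y_0$ is at least $\eta$. By (8), the far edges contribute at most

$$\Lambda S_{\rm far}/G+\lambda n\lesssim\eta\Lambda/G+\eta/G^2.$$

For large $C_1$ this contribution is at most $\eta/2$. Some edge $(y_0,j_0)$ therefore has $q_{y_0j_0}\Delta_{y_0j_0}\ge\eta/(2m)$.

Write $p=p_{y_0j_0}$ and $t=\eta/(4mn)$. Then $2t\le p\log(1/p)\le1/e$, and (7) gives $p\ge t/\log(1/t)\gtrsim\eta/\mu$. Thus, for a constant $c>0$,

$$f_{y_0j_0}\ge2m^2\phi,\qquad\text{where }\phi=c\,\eta G/\mu.$$

By (16), $\phi$ exceeds both $F$ and $S_{\rm far}$ when $C_1$ is large.

Let $\mathcal S$ be the set of tokens from which $y_0$ can be reached along edges of flow at least $\phi$, including $y_0$ itself. Every edge entering $\mathcal S$ has flow below $\phi$. If $j_0\notin\mathcal S$, Lemma B.3(3) would give $f_{y_0j_0}\le m^2\phi+F<2m^2\phi$, a contradiction.

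Hence $y_0$ lies on a simple directed cycle whose edges all have flow at least $\phi$. These edges are near, because $\phi>S_{\rm far}$.

**Step 4: curvature forces $\eta\gtrsim1$.** By (16), each edge $(y,j)$ of the cycle satisfies

$$|w_y-w_j|\lesssim\mu/G,\qquad|\hat g_y-\hat g_j|\lesssim\mu/G^2.$$

The vectors $w_y-w_j$ sum to zero around the cycle. Some edge $(k,k')$ of the cycle therefore has $\langle\hat g_{y_0},w_k-w_{k'}\rangle\le0$. The cycle has at most $m$ edges, so

$$\Delta_{kk'}\le G\,|\hat g_k-\hat g_{y_0}|\,|w_k-w_{k'}|\lesssim\mu^2/G^2.$$

For large $C_1$ we get $\Delta_{kk'}\le\log2$. Then $p_{kk}\le2p_{kk'}\le2\varepsilon_k$, so $\varepsilon_k\ge1/3$.

The bound $f_{kk'}\ge\phi$ also gives $n_k\ge1$ and $|g_k|\ge\phi/n$. Using (16) again,

$$D_k\le\frac{2B}{|g_k|}\sum_jf_{kj}|w_j-w_k|+2\lambda n\lesssim\frac{G\eta}\phi+\lambda\lesssim\mu.$$

By (14), $A_k(\tau_k)\lesssim\eta$. The first claim of Lemma B.4 now yields

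$$\tfrac19\le A_k(\tau_k)D_k\lesssim\eta\log(e+1/\eta).$$

The right side tends to zero with $\eta$. Hence $\eta\ge c_0$ for a constant $c_0>0$.

**Step 5: conservation excludes this scale.** Suppose that $\lambda$-critical points with $G\ge C_1\Lambda$ exist along a sequence $\lambda\to0$. Then $G\to\infty$ and $c_0\le\eta\le\log m$. Pass to a subsequence along which $y_0$ is constant and all $q_{yj}$ and $|g_y|/G$ converge. Define

$$\bar f_{yj}=\lim f_{yj}/G,\qquad\mathcal I=\{y:\lim|g_y|/G>0\}.$$

Apply Lemma B.3(3) to single tokens. Since $F/G\to0$, the outflow of $\bar f$ is at most its inflow at each token. Total outflow equals total inflow, so equality holds at each token. Thus $\bar f$ is a circulation.

Call an edge *heavy* if $\bar f_{yj}>0$. Every heavy edge starts in $\mathcal I$. By (16), heavy edges are near and satisfy

$$|w_y-w_j|=O(1/G),\qquad|\hat g_y-\hat g_j|\to0.$$

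Choose a root $k$ in each connected component of the undirected graph of heavy edges. Along a further subsequence, the limits

$$t_y=\lim G\langle\hat g_k,w_y-w_k\rangle$$

exist for all tokens $y$ in that component. On each heavy edge,

$$q_{yj}\Delta_{yj}=\frac{f_{yj}}G\cdot G\langle\hat g_y,w_y-w_j\rangle\longrightarrow\bar f_{yj}(t_y-t_j).$$

These limits sum to zero because $\bar f$ is a circulation.

Every other edge that starts in $\mathcal I$ has $q_{yj}\to0$. For such an edge,

$$q_{yj}\Delta_{yj}\le n_yp_{yj}\log(1/p_{yj})\to0.$$

Summing (5) over $y\in\mathcal I$ therefore gives

$$\limsup\sum_{y\in\mathcal I}\lambda n_y|x_y|^2\le0.$$

However, $y_0\in\mathcal I$ contributes at least $\eta\ge c_0$. This contradiction shows that $G<C_1\Lambda$ for all small $\lambda$. Step 1 completes the proof. $\square$

### B.5 Proof of Corollaries

*Proof of Corollary 4.3.* Let $J$ be the Jacobian of $(\theta,U)\mapsto(X(\theta),U)$, which is surjective. Stationarity gives $J^\top\nabla H_\lambda=0$, and hence $\nabla H_\lambda=0$. The Hessian of the composition is then $J^\top\nabla^2H_\lambda J$. By surjectivity, $\nabla^2H_\lambda\succeq0$. The point $(X(\theta),U)$ is thus $\lambda$-critical, which proves part 1.

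For part 2 we use two published facts about gradient descent with a constant step below $1/L$ on a $C^2$ function with $L$-Lipschitz gradient:

- The initial points from which it converges to a critical point with a negative Hessian eigenvalue form a null set [19].
- If its iterates stay in a compact set, in a neighborhood of which the function is real-analytic, they converge to a critical point [20].

Change coordinates to

$$\Xi=\Theta Z(Z^\top Z)^{-1/2},\qquad U'=\sqrt{\alpha_1/\alpha_2}\,U.$$

The remaining component of $\Theta$ does not affect the objective and never moves. Iteration (3) becomes gradient descent with step $\alpha_1$ on a real-analytic function $\Psi(\Xi,U')$. This function is coercive because $T$ is a homeomorphism.

Choose $c$ larger than the supremum of $\Psi$ on the initial set. Take a smooth nondecreasing $\chi$ that is the identity on $(-\infty,c]$ and constant on $[c+1,\infty)$. Then $\chi\circ\Psi$ has an $L$-Lipschitz gradient for some $L$.

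For $\alpha_1<1/L$, gradient descent on $\chi\circ\Psi$ is monotone. It therefore stays in a compact subset of $\{\Psi<c\}$, where it coincides with (3). By the two facts, it converges to a second-order stationary point from almost every initialization. Now apply part 1. $\square$

*Proof of Corollary 4.4.* A component of $\{H<c\}$ is open. It therefore contains a point at which $V$ has full column rank. When $r=1$, we may also require that $V$ is not parallel to any difference $W_j-W_k$.

Fix this $V$. An invertible linear change of $U$ reduces to the case of orthonormal columns. When $r=1$, the frozen parts are distinct, so Theorem 4.1 applies. Otherwise Theorem 4.2 applies.

For all small $\lambda$, the chosen point lies in $\{H_\lambda<c\}$. Its component in this set is open and bounded, and it lies inside the original component. On its boundary $H_\lambda=c$, so it contains a local minimum of $H_\lambda$. At that minimum, $H\le H_\lambda=O(\lambda\Lambda^6)$. Let $\lambda\to0$.

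For the network (2), the parameter space is homeomorphic to the $(X,U,V)$ space times a Euclidean factor on which $H$ does not depend. The same conclusion follows. $\square$

*Proof of Corollary 4.5.* The set $\{H_\lambda\le H_0\}$ lies in the ball of radius $\sqrt{2H_0/\lambda}$. Let $L\ge1$ bound the second and third derivatives of $H_\lambda$ on the concentric ball whose radius is larger by one. The logits are quadratic in $(X,U)$, and the first three derivatives of $\ell$ are bounded. Hence $L$ can be taken polynomial in $N$, $\omega$, $H_0$ and $1/\lambda$.

Put $\delta=\lambda^2/(2L)$ and repeat the following:

- If $|\nabla H_\lambda|>\delta$, move a distance $\delta/L$ against the gradient. The value falls by at least $\delta^2/(2L)$.
- Otherwise, if the Hessian has an eigenvalue below $-\lambda/2$, move a distance $\lambda/(2L)$ along its eigenvector. Choose the sign that makes the first-order term nonpositive. The value falls by at least $\lambda^3/(24L^2)$.

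Since $H_\lambda\ge0$, neither case applies after polynomially many steps. At that point, let $X^*$ minimize $H_\lambda(\cdot,U)$. Strong convexity gives

$$\|X-X^*\|_F\le\frac\lambda{2L},\qquad H_\lambda(X,U)\le H_\lambda(X^*,U)+\frac{\delta^2}{2\lambda}.$$

Thus $\|\nabla_UH_\lambda(X^*,U)\|_F\le\delta+\lambda/2\le\lambda$ and $\nabla^2H_\lambda(X^*,U)\succeq-\lambda I$. The point $(X^*,U)$ is $\lambda$-critical. Theorem 4.1 and $\delta^2/(2\lambda)\le\lambda$ finish the proof. $\square$

### B.6 Proof of Propositions

Let $\operatorname{Ent}$ denote Shannon entropy. For every probability vector $p$, Jensen's inequality gives $\log\sum_je^{z_j}\ge\langle p,z\rangle+\operatorname{Ent}(p)$. Consequently, if probability vectors $p$ and $\pi$ satisfy $E^\top p=E^\top\pi$, then

$$\sum_y\pi_y\,\ell(Ex,y)\ge\operatorname{Ent}(p)\qquad\text{for every }x.\tag{17}$$

Suppose $E_y$ is a convex combination of other rows. Let $p$ put half its mass on $y$ and half on that combination. Then (17) gives

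$$\ell(Ex,y)\ge\log2\qquad\text{for every }x.\tag{18}$$

*Proof of Proposition 3.1.* In part 1, row $j$ is the average of a symmetric window of $2\min\{j-1,m-j\}+1$ rows. In increasing order, these window sizes are $1,1,3,3,5,\dots$, so their product is at least $(m-1)!$. By (17),

$$H\ge\log((m-1)!)\ge m(\log m-2).$$

In part 2, the three rows are collinear after any rank-one update. One of them is a convex combination of the other two, and (18) applies. $\square$

*Proof of Proposition 5.1.* The repeated context always costs at least $2\log2$. Place the rows at the vertices of a square, with tokens $1$ and $3$ adjacent. Send the repeated context's feature to infinity along the outer normal of their common side. Send the other features to infinity in directions that expose their vertices. Then $H\to2\log2$.

On $\{H<5\log2\}$, inequality (18) shows that no row lies in the convex hull of the others. The rows thus form a convex quadrilateral, and the pairs forming its diagonals are constant on each connected component.

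Some component has $\{1,3\}$ as a diagonal. To see this, use a square with that diagonal and give the repeated context the zero feature, at cost $4\log2$. The remaining losses can be made arbitrarily small.

Throughout this component the diagonals cross, so

$$\alpha E_1+(1-\alpha)E_3=\beta E_2+(1-\beta)E_4$$

for some $\alpha,\beta\in(0,1)$. Apply (17) with

$$\pi=\Big(\frac12,0,\frac12,0\Big),\qquad p=\Big(\frac12-\frac\alpha4,\ \frac\beta4,\ \frac14+\frac\alpha4,\ \frac{1-\beta}4\Big).$$

Merging the second and fourth entries of $p$ cannot increase its entropy. By concavity in $\alpha$, the merged vector has entropy at least $\operatorname{Ent}(\frac12,\frac14,\frac14)=\frac32\log2$. The two occurrences of the repeated context therefore cost at least $3\log2$. $\square$
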